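# A LOCAL-TO-GLOBAL UNIVALENCE THEOREM FOR CONSTRAINED NONLINEAR SYSTEMS WITHOUT DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous map from a box in $\mathbb{R}^n$ into $\mathbb{R}^n$. For each index set $I$, keep the components $F_i$ with $i\in I$ and replace the others by the variables $x_i$. We prove that $F$ is injective if all these maps are locally injective. If the corresponding subsystems share a local lower Lipschitz bound, then this bound holds globally with the same constant. No derivatives, sign conditions or monotonicity are required. Both results extend to polyhedra and open convex sets, with subsystems determined by the constraint normals. They give Jacobian criteria for everywhere differentiable maps and for locally Lipschitz maps. The proofs rest on an $n$-dimensional horizontal chord theorem for continuous maps.

**Key Words.** Nonlinear equations, box constraints, global univalence, nonsmooth equations, global error bound, principal minors, chord theorem.

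## 1 Introduction

This paper is concerned with uniqueness and global error bounds for the system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $F:\Omega\to\mathbb{R}^n$ is continuous. The model case is a box $\Omega=[l,u]\subseteq\mathbb{R}^n$, but we also allow polyhedra and open convex sets.

Our starting point is the active set Newton method of Kanzow [9]. It fixes some variables at their bounds and discards the equations with the same indices. Accordingly, its regularity assumption asks certain principal submatrices of the Jacobian at a solution to be nonsingular, with no condition on the signs of their determinants. This suggests three questions.

1. Regularity at a solution makes that solution isolated. Does regularity of all principal subsystems throughout $\Omega$ make it unique?

2. The analysis in [9] depends on an estimate $\|F(x)\|\ge\alpha\|x-x^*\|$ near the solution $x^*$. When does it hold on all of $\Omega$, and with which constant?

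3. Reformulations of complementarity problems are often nonsmooth, and constraints need not be bounds. Do the answers depend on differentiability, or on the box?

The classical results in this area prescribe signs. Gale and Nikaido [3] showed that a differentiable map on a box is injective if all principal minors of its Jacobian are positive. For continuously differentiable maps in two variables, they showed that nonzero minors suffice. Inada [8] treated negative minors. Olech, Parthasarathy and Ravindran [13] used the KKM theorem for the case where the determinant has one sign and all proper principal minors have the other. Mas-Colell [12] and Garcia and Zangwill [4] need positivity of the proper minors only on the boundary, and [12] covers polytopes. Nonsmooth results of Gale–Nikaido type are due to Kojima and Saigal [10] and to Gowda and Ravindran [5]. See [14] for a survey.

We show that neither signs nor derivatives are needed. For a box and $I\subseteq\{1,\dots,n\}$, let $F^I$ have the components $F_i(x)$ for $i\in I$ and $x_i$ for $i\notin I$. Our main result, Theorem 4.3, then reads:

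*If $F$ is continuous and every $F^I$ is locally injective, then every $F^I$, and in particular $F$, is injective.*

The theorem has a quantitative part which loses nothing in the constant. None of the $2^n-1$ nontrivial hypotheses can be omitted (Example 4.6).

Behind this lies a statement about arbitrary continuous maps (Theorem 3.4). If $a<b$ componentwise and $F(a)=F(b)$, then $[a,b]$ contains distinct, arbitrarily close points $x\le y$ with

$$(y_i-x_i)\,\big(F_i(y)-F_i(x)\big)=0,\quad i=1,\dots,n. \tag{2}$$

For $n=1$ this is the existence of short horizontal chords, cf. Lévy [11].

The proof goes as follows. If (2) has no short solutions, each short step singles out a linear functional of $F$ which increases along it. A degree count finds functionals for which such steps exist at every point. These steps need not depend continuously on the point, but they can still transport homology classes. Assembling the transported classes shows that some functional increases strictly from $a$ to $b$.

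Section 2 sets up the steps and the degree count, and Section 3 proves the chord theorem. Section 4 derives the consequences for (1), including an explicit region of convergence for the method of [9]. Section 5 lists what remains open.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm; for matrices, $\|\cdot\|$ is the spectral norm. The orthogonal projection onto a subspace $L$ is $\Pi_L$. For a matrix $V$, we write $V_L$ for the map $\Pi_LV|_L:L\to L$; if $L$ is a coordinate subspace, this is a principal submatrix. The smallest singular value is $\sigma_{\min}$. For locally Lipschitz $F$, the set $\partial_BF(x)$ consists of all limits of $F'(x^k)$ along points of differentiability $x^k\to x$. Chains, homology and cohomology have coefficients in $\mathbb{Z}_2$; the standard facts we use are in [6].

## 2 Construction

In this section and the next, $C\subseteq\mathbb{R}^n$ is a pointed polyhedral cone, and $a\ne b$ are points with $b-a$ in the relative interior of $C$. The map $F$ is continuous on the polytope

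$$B:=(a+C)\cap(b-C).$$

**Definition 2.1** *A* null chord *is a pair of distinct points $x,y\in B$ such that $y-x\in C$ and $F(y)-F(x)$ is orthogonal to the smallest face of $C$ containing $y-x$. Its length is $\|y-x\|$.*

For $C=\mathbb{R}^n_+$ we have $B=[a,b]$, and the orthogonality condition is (2). We shall derive a contradiction from the following assumption, which is in force until Theorem 3.4.

**Assumption 2.2** *The pair $(a,b)$ is a null chord, and for some $\varepsilon>0$ there is no null chord of length at most $\varepsilon$.*

Null chords are unaffected by translations and by projecting $F$ onto the span of $C$. We may therefore replace $\mathbb{R}^n$ by this span and suppose that

$$a=0,\qquad b\in\operatorname{int}C,\qquad F(0)=F(b)=0.$$

Write $C=\{x\mid\langle\nu_j,x\rangle\ge0\ \ \forall j\}$ with finitely many $\nu_j\neq0$, and put

$$g(x):=\max_j\frac{\langle\nu_j,x\rangle}{\langle\nu_j,b\rangle}.$$

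Then $g$ is sublinear, $B=\{x\in C\mid g(x)\le1\}$, and $g(x+d)\ge g(x)$ for $d\in C$. Since $C$ is pointed, there is a linear function $h$ with

$$h(x)\ge\max\{\|x\|,g(x)\}\quad\text{for all }x\in C.$$

For a face $K$ of $C$, let $D_K:=\{d\in K\mid h(d)=1\}$, and let $S_K$ be the unit sphere of the span of $K$. If $K\ne\{0\}$, the polytope $D_K$ and the sphere $S_K$ both have dimension $\dim K-1$. We abbreviate $D:=D_C$ and $S:=S_C$.

For a vertex $\xi$ of $D$, let $\omega_\xi(d)$ be the distance from $d$ to the union of the faces of $D$ that do not contain $\xi$. (If $n=1$, set $\omega_\xi:=1$.) This function is continuous, and it is positive exactly when $\xi$ belongs to the smallest face containing $d$.

**Construction 2.3** *(Ascent Steps)*

**(S.0)** *(Step Length)* Set $\ell_0:=\min\{\varepsilon,1/(4n+4)\}$ and $\ell(x):=\min\{\ell_0,1-g(x)\}$.

**(S.1)** *(Labels)* For $x\in B$, $0<s\le\ell(x)$ and $d\in D$, define

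$$\Delta(x,s,d):=F(x+sd)-F(x),\qquad \theta:=\sum_\xi\omega_\xi(d)\langle\xi,\Delta\rangle\,\xi,\qquad w(x,s,d):=\frac{\theta}{\|\theta\|}.$$

**(S.2)** *(Gain)* Let $2\kappa$ be the minimum of $\langle w,\Delta\rangle$ over all $(x,\ell_0,d)$ with $x\in C$, $h(x)\le1/2$ and $d\in D$. Put

$$\psi(x):=\frac{\kappa}{\ell_0}\min\{h(x),1/2\}.$$

**(S.3)** *(Exit Region)* Choose $\delta\in(0,1/4)$ such that $p:=(1-2\delta)b$ satisfies $\|F(p)\|<\kappa$. Put $T:=\{x\in B\mid g(x)>1-\delta\}$.

**(S.4)** *(Shortest Step)* Choose $0<s_0\le\min\{\ell_0,\delta/2\}$ such that $\|F(y)-F(x)\|\le\kappa$ whenever $x,y\in B$ and $\|y-x\|\le s_0$. Put

$$P:=\{(x,s)\mid x\in C,\ g(x)\le1-\delta/2,\ s_0\le s\le\ell(x)\}.$$

**(S.5)** *(Triangulation)* Choose $\eta>0$ with $\eta\|\Delta\|<\frac12\langle w,\Delta\rangle$ on $P\times D$. Triangulate $S$ by spherical simplices of diameter at most $\eta$ so that every $S_K$ is a subcomplex.

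Each step can be carried out. In (S.1), we have $x+sd\in B$ and $\|sd\|\le\varepsilon$, because $g(d)\le1$ and $\|d\|\le1$. Since $(x,x+sd)$ is not a null chord,

$$\langle\theta,\Delta\rangle=\sum_\xi\omega_\xi(d)\langle\xi,\Delta\rangle^2>0.$$

Thus $w$ is well defined and continuous, and

$$\langle w,\Delta\rangle>0,\qquad w(x,s,d)\in S_K\ \text{ for }d\in D_K. \tag{3}$$

In (S.2), $h(x)\le1/2$ implies $\ell(x)=\ell_0$, and compactness gives $\kappa>0$. Steps (S.3) and (S.4) use $F(b)=0$ and uniform continuity. The set $P$ is compact and convex, so $\eta$ exists. To obtain the triangulation, cut the boundary of $[-1,1]^n$ by the facet hyperplanes of $C$, subdivide barycentrically often enough, and project radially.

We identify a simplex with its set of vertices. A *cell* is a pair $\alpha=(K,\rho)$, where $K$ is a face of $C$ and $\rho$ is a simplex of $S_K$. Both $K=\{0\}$ and $\rho=\emptyset$ are allowed. The *rank* of $\alpha$ is

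$$r(\alpha):=\dim K-|\rho|\ge0.$$

For two cells, we write $\beta\prec\alpha$ if $\beta$ arises from $\alpha=(K,\rho)$ either by replacing $K$ with one of its facets or by adding one vertex to $\rho$. In both cases $r(\beta)=r(\alpha)-1$.

Fix $(x,s)\in P$. By (3), the map $w(x,s,\cdot):D\to S$ is cellular when $D$ is decomposed into its faces. For $K\ne\{0\}$, the induced cellular chain map has the form

$$w_\#[D_K]=\sum_\rho\lambda(K,\rho)\,[\rho],\qquad\lambda(K,\rho)\in\mathbb{Z}_2, \tag{4}$$

where $\rho$ runs through the top-dimensional simplices of $S_K$. Moving $(x,s)$ in $P$ gives a homotopy through cellular maps, so the coefficients do not depend on $(x,s)$. With $\lambda(\{0\},\emptyset):=1$, the function $\lambda$ is defined on all cells of rank zero.

**Lemma 2.4**

*(a) If $\gamma\prec\beta\prec\alpha$ for some $\beta$, then there are exactly two such cells $\beta$.*

*(b) If $r(\alpha)=1$, then $\sum_{\beta\prec\alpha}\lambda(\beta)=0$.*

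**Proof.** (a) If two vertices are added, or if one vertex is added and one facet is taken, the two operations can be performed in either order. In the remaining case, we use that a face of codimension two of $K$ lies in exactly two facets of $K$.

(b) Let $\alpha=(K,\rho)$. If $\dim K\ge2$, compare the coefficients of $[\rho]$ in $\partial w_\#[D_K]=w_\#\partial[D_K]$. If $\dim K=1$, then $\rho=\emptyset$ and $S_K=\{v,-v\}$. Exactly one of $\lambda(K,\{v\})$ and $\lambda(K,\{-v\})$ equals $1$, and the third summand is $\lambda(\{0\},\emptyset)=1$. □

## 3 Chord Theorem

The first lemma is our substitute for a continuous choice of ascent directions. It is a version of Dold's transfer [1], and we include the short proof.

**Lemma 3.1** *Let $(K,\rho)$ be a cell of rank zero with $K\ne\{0\}$ and $\lambda(K,\rho)=1$. For $A\subseteq P$, put $A^T:=\{(x,s)\in A\mid x\in T\}$ and*

$$O_A:=\{(x,s,d)\in A\times D_K\mid w(x,s,d)\text{ lies in the relative interior of the simplex }\rho\}.$$

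*There are homomorphisms*

$$\tau_A:H_j(A,A^T)\to H_j(O_A,O_{A^T})$$

*which commute with inclusions between subsets of $P$ and satisfy $\pi_*\tau_A=\mathrm{id}$, where $\pi(x,s,d):=(x,s)$.*

**Proof.** Let $m:=\dim K-1$, and let $q$ be a point in the relative interior of $\rho$. By (3), $w$ maps $P\times\partial D_K$ into the $(m-1)$-skeleton of $S_K$. By compactness, there is an open collar $V$ of $\partial D_K$ in $D_K$ such that $w\ne q$ on $P\times V$. (For $m=0$, take $V=\emptyset$.) Let $\mu$ generate $H_m(D_K,V)$.

Put $E:=A\times D_K$ and $E^T:=A^T\times D_K$, and let $N$ be the subset of $E$ where $w\ne q$. The sets $E^T$, $N$ and $O_A$ are open in $E$, and $N\cup O_A=E$. Let $\chi\in H^m(E,N)$ be the pullback under $w$ of the generator of $H^m(S_K,S_K\setminus\{q\})$. Define $\tau_A$ as the composition

$$\begin{aligned}H_j(A,A^T)&\xrightarrow{\ \times\mu\ }H_{j+m}\big(E,E^T\cup(A\times V)\big)\longrightarrow H_{j+m}(E,E^T\cup N)\\&\ \ \cong\ H_{j+m}\big(O_A,O_{A^T}\cup(O_A\cap N)\big)\xrightarrow{\ \frown\chi\ }H_j(O_A,O_{A^T}),\end{aligned}$$

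where the isomorphism is excision. Each of these maps is natural in $A$.

By (4), $\lambda(K,\rho)=1$ means that $w(x,s,\cdot)$ sends $\mu$ to the generator of $H_m(S_K,S_K\setminus\{q\})$. Since $P$ is contractible, the image of $\chi$ in $H^m(E,A\times V)$ is therefore $1\times\mu^*$, where $\mu^*$ generates $H^m(D_K,V)$. By naturality of the cap product, the image of $\tau_Az$ in $H_j(E,E^T)$ is

$$(z\times\mu)\frown(1\times\mu^*)=z\times[\text{point}].$$

Projecting onto $A$ gives $z$. □

For a cell $\alpha=(K,\rho)$ and an integer $k\ge0$, define

$$X_\alpha^k:=\{x\in B\cap K\mid\langle v,F(x)\rangle>\psi(x)-(2k+1)\kappa\ \ \forall v\in\rho\}. \tag{5}$$

These sets contain $0$ and increase with $k$. Moreover, $X^k_\beta\subseteq X^k_\alpha$ if $\beta\prec\alpha$.

We call $\alpha=(K,\rho)$ *admissible* if there is a cell $(K_0,\rho_0)$ of rank zero with

$$\{0\}\ne K_0\subseteq K,\qquad\rho\subseteq\rho_0,\qquad\lambda(K_0,\rho_0)=1. \tag{6}$$

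If $\beta\prec\alpha$ and $\beta$ is admissible, then so is $\alpha$. Every cell $(K,\emptyset)$ with $K\ne\{0\}$ is admissible, as one sees by taking an extreme ray of $K$ for $K_0$.

We now show that cycles belonging to an admissible cell can be pushed into the exit region.

**Lemma 3.2** *If $\alpha$ is admissible, then inclusion induces the zero map*

$$H_j(X_\alpha^k,X_\alpha^k\cap T)\to H_j(X_\alpha^{k+1},X_\alpha^{k+1}\cap T)$$

*for all $j,k\ge0$.*

**Proof.** Write $\alpha=(K,\rho)$, $X:=X^k_\alpha$ and $X':=X_\alpha^{k+1}$. Choose $(K_0,\rho_0)$ as in (6), and use the notation of Lemma 3.1 for this cell. For $x\in X$ with $g(x)\le1-\delta/2$, we claim:

(i) If $(x,s,d)\in O_P$, then $x+sd\in X'$.

(ii) If $(x,\ell(x),d)\in O_P$, then $x+\ell(x)d\in X$.

(iii) If $d\in D_{K_0}$ and $0\le s\le s_0$, then $x+sd\in X'$.

In all three cases, the new point lies in $B\cap K$, it lies in $T$ whenever $x$ does, and $\psi$ increases by at most $\kappa$.

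If $(x,s,d)\in O_P$ and $v\in\rho\subseteq\rho_0$, then $\|v-w\|\le\eta$. Hence (S.5) gives

$$\langle v,\Delta\rangle>\tfrac12\langle w,\Delta\rangle>0. \tag{7}$$

This proves (i). In (ii), the value of $\psi$ does not change if $h(x)\ge1/2$. If $h(x)<1/2$, then $\ell(x)=\ell_0$, and (7) and (S.2) give $\langle v,\Delta\rangle>\kappa$. In (iii), $\langle v,F\rangle$ decreases by at most $\kappa$ by (S.4). This proves the claims.

For $t\ge0$, let $X_t:=\{x\in X\mid h(x)\ge t\}$. Let $J_t$ be the image of $H_j(X_t,X_t\cap T)$ in $H_j(X',X'\cap T)$. We have $X_0=X$, and $X_t=\emptyset$ for large $t$. It therefore suffices to prove $J_t\subseteq J_{t+s_0}$.

Put $Y:=\{x\in X_t\mid g(x)\le1-\delta/2\}$. By excision, every element of $J_t$ comes from some $z\in H_j(Y,Y\cap T)$. Consider

$$A:=\{(x,s)\in P\mid x\in Y\},\qquad A_0:=Y\times\{s_0\},\qquad A_1:=\{(x,\ell(x))\mid x\in Y\}.$$

The sets $A_0$ and $A_1$ are copies of $Y$. The corresponding copies $z_0,z_1$ of $z$ have the same image in $H_j(A,A^T)$, by linear interpolation in $s$. By Lemma 3.1, $\tau_{A_0}z_0$ and $\tau_{A_1}z_1$ have the same image in $H_j(O_A,O_{A^T})$.

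By (i), $\Phi(x,s,d):=x+sd$ maps $(O_A,O_{A^T})$ into $(X',X'\cap T)$. Consequently,

$$\Phi_*\tau_{A_0}z_0=\Phi_*\tau_{A_1}z_1\quad\text{in }H_j(X',X'\cap T).$$

By (iii), the restriction of $\Phi$ to $O_{A_0}$ is homotopic, as a map of pairs, to $(x,s_0,d)\mapsto x$. Since $\pi_*\tau_{A_0}=\mathrm{id}$, the left-hand side is the image of $z$. By (ii) and $\ell(x)\ge s_0$, we have $\Phi(O_{A_1})\subseteq X_{t+s_0}$. So the right-hand side belongs to $J_{t+s_0}$. □

From now on, we compute with singular chains of $B$ modulo chains in $T$. Such a chain *lies in* a set if it has a representative supported there.

Triangulate $B$ and order the vertices. For a face $K$ of $C$, let $[K]$ be the sum of the $(\dim K)$-dimensional simplices of $B\cap K$. The part of the relative boundary of $B\cap K$ outside the facets of $K$ satisfies $g=1$, so it lies in $T$. Hence

$$\partial[K]=\sum_{K'\text{ facet of }K}[K']. \tag{8}$$

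Writing $[0]$ for the origin as a $0$-chain, we attach to each cell $\alpha=(K,\rho)$ the $r(\alpha)$-chain

$$e(\alpha):=\begin{cases}[K]&\text{if }\rho=\emptyset\text{ and }K\ne\{0\},\\ \lambda(\alpha)[0]&\text{if }\rho\ne\emptyset\text{ and }r(\alpha)=0,\\0&\text{otherwise.}\end{cases}$$

It lies in $X_\alpha^0$, and it vanishes unless $\alpha$ is admissible.

**Lemma 3.3** *For every cell $\alpha$, there is an $(r(\alpha)+1)$-chain $c(\alpha)$ lying in $X_\alpha^{r(\alpha)+1}$ such that*

$$\partial c(\alpha)=e(\alpha)+\sum_{\beta\prec\alpha}c(\beta). \tag{9}$$

**Proof.** We first verify that

$$\partial e(\alpha)=\sum_{\beta\prec\alpha}e(\beta). \tag{10}$$

Let $\alpha=(K,\rho)$. If $\rho=\emptyset$ and $\dim K\ge2$, this is (8). If $\rho=\emptyset$ and $\dim K=1$, both sides equal $[0]$. If $\rho\ne\emptyset$ and $r(\alpha)=1$, it is Lemma 2.4 (b). In all other cases, every term vanishes.

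We construct $c(\alpha)$ by induction on the rank, with $c(\alpha)=0$ for cells that are not admissible. Let $z$ be the right-hand side of (9). It lies in $X_\alpha^{r(\alpha)}$. By (10), the induction hypothesis and Lemma 2.4 (a),

$$\partial z=\sum_{\beta\prec\alpha}e(\beta)+\sum_{\beta\prec\alpha}\Big(e(\beta)+\sum_{\gamma\prec\beta}c(\gamma)\Big)=0.$$

If $\alpha$ is admissible, Lemma 3.2 provides $c(\alpha)$. Otherwise no $\beta\prec\alpha$ is admissible, so $z=0$ and we take $c(\alpha)=0$. □

These chains lead to the desired contradiction.

**Theorem 3.4** *Let $C\subseteq\mathbb{R}^n$ be a pointed polyhedral cone, let $b-a\ne0$ lie in its relative interior, and let $F:(a+C)\cap(b-C)\to\mathbb{R}^n$ be continuous. If $F(b)-F(a)$ is orthogonal to $C$, then there are null chords of arbitrarily small length.*

**Proof.** Otherwise Assumption 2.2 holds, and we may use everything above. Apply (9) to the cell $\alpha=(C,\emptyset)$, which has rank $n$. It shows that

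$$z:=[C]+\sum_{K\text{ facet of }C}c(K,\emptyset)+\sum_{v\text{ vertex of }S}c(C,\{v\})$$

is a boundary modulo $T$. The point $p$ from (S.3) is an interior point of $B$, and $p\notin T$. Hence $z$ represents zero in $H_n(B,B\setminus\{p\})$.

The chains $c(K,\emptyset)$ lie in the boundary of $C$, so they avoid $p$. The chain $c(C,\{v\})$ lies in $X^n_{(C,\{v\})}$. Since $h(p)\ge g(p)>1/2$, we have

$$\psi(p)-(2n+1)\kappa=\frac{\kappa}{2\ell_0}-(2n+1)\kappa\ge\kappa>\|F(p)\|\ge\langle v,F(p)\rangle.$$

By (5), this chain avoids $p$ as well.

Thus $z$ and $[C]$ represent the same element of $H_n(B,B\setminus\{p\})$. But $[C]$ is the fundamental chain of $B$, which represents the nonzero element. This is a contradiction. □

## 4 Univalence and Error Bounds

We return to problem (1) and describe the feasible sets we allow.

**Assumption 4.1** *The set $\mathcal N\subseteq\mathbb{R}^n$ spans $\mathbb{R}^n$, an interval $J_\nu\subseteq\mathbb{R}$ is given for each $\nu\in\mathcal N$, and*

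$$Q:=\{x\mid\langle\nu,x\rangle\in J_\nu\ \ \forall\nu\in\mathcal N\}.$$

*Either $\mathcal N$ is finite and $\Omega=Q$, or $\mathcal N$ is arbitrary and $\Omega=\operatorname{int}Q$.*

The intervals need not be closed or bounded. Every convex polyhedron and every open convex set has such a description.

Let $\mathcal L$ be the family of orthogonal complements of subsets of $\mathcal N$. It contains $\mathbb{R}^n$. For $L\in\mathcal L$, put

$$F^L(x):=\Pi_LF(x)+(x-\Pi_Lx).$$

Then $F^L(x)=F^L(y)$ if and only if $y-x\in L$ and $\Pi_L(F(y)-F(x))=0$. For a box, we take the coordinate vectors for $\mathcal N$. The maps $F^L$ are then the maps $F^I$ of the introduction.

**Lemma 4.2** *Let Assumption 4.1 hold, and let $G:\Omega\to\mathbb{R}^n$ be continuous. Suppose that $G^L(a)=G^L(b)$ for some $L\in\mathcal L$ and distinct $a,b\in\Omega$. Then there are $M\in\mathcal L$, $z\in\Omega$ and points $x^k\ne y^k$ in $\Omega$, both converging to $z$, with $G^M(x^k)=G^M(y^k)$.*

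**Proof.** For $\mathcal N_0\subseteq\mathcal N$, let $B(\mathcal N_0)$ be the set of all $x$ such that $\langle\nu,x\rangle$ lies in the closed interval between $\langle\nu,a\rangle$ and $\langle\nu,b\rangle$ for every $\nu\in\mathcal N_0$.

There is a finite spanning set $\mathcal N_0$ with $B(\mathcal N_0)\subseteq\Omega$. This is clear if $\mathcal N$ is finite and $\Omega=Q$. In the other case, translating $a$ and $b$ by a common small vector shows that $B(\mathcal N)\subseteq\operatorname{int}Q$. The sets $B(\mathcal N_0)$ with $\mathcal N_0$ finite and spanning are compact and directed downward, with intersection $B(\mathcal N)$. So one of them lies in $\operatorname{int}Q$.

Enlarge $\mathcal N_0$ so that $L$ is the orthogonal complement of one of its subsets. Let $C$ be the set of all $d$ such that, for every $\nu\in\mathcal N_0$,

$$\langle\nu,d\rangle=0\ \text{ if }\langle\nu,b-a\rangle=0,\qquad\langle\nu,d\rangle\langle\nu,b-a\rangle\ge0\ \text{ otherwise.}$$

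This is a pointed polyhedral cone contained in $L$. It has $b-a$ in its relative interior, and $(a+C)\cap(b-C)=B(\mathcal N_0)$. The span of each face of $C$ belongs to $\mathcal L$.

By Theorem 3.4, $G$ has null chords $(x^k,y^k)$ whose lengths tend to zero. Along a subsequence, they converge to a point $z\in B(\mathcal N_0)$ and belong to the same face. Let $M$ be the span of that face. □

Our main theorem follows.

**Theorem 4.3** *Let Assumption 4.1 hold, and let $F:\Omega\to\mathbb{R}^n$ be continuous.*

*(a) If $F^L$ is locally injective on $\Omega$ for every $L\in\mathcal L$, then every $F^L$ is injective on $\Omega$. In particular, $F$ is injective, and (1) has at most one solution.*

*(b) Let $\sigma>0$. Suppose that, for every $L\in\mathcal L$, each point of $\Omega$ has a neighbourhood in $\Omega$ on which*

$$\|\Pi_L(F(y)-F(x))\|\ge\sigma\|y-x\|\quad\text{whenever }y-x\in L. \tag{11}$$

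*Then (11) holds on all of $\Omega$ for every $L\in\mathcal L$. In particular, if $x^*$ solves (1), then*

$$\|x-x^*\|\le\|F(x)\|/\sigma\quad\text{for all }x\in\Omega. \tag{12}$$

**Proof.** Part (a) is Lemma 4.2 with $G=F$.

For (b), suppose that $b-a\in L$ and that $r:=\Pi_L(F(b)-F(a))$ satisfies $\|r\|<\sigma\|b-a\|$. The matrix $R:=r(b-a)^T/\|b-a\|^2$ has norm less than $\sigma$. The map $G(x):=F(x)-Rx$ satisfies $G^L(a)=G^L(b)$. For the points provided by Lemma 4.2, we have $y^k-x^k\in M$ and

$$\|\Pi_M(F(y^k)-F(x^k))\|=\|\Pi_MR(y^k-x^k)\|<\sigma\|y^k-x^k\|.$$

This contradicts (11) for $M$ near $z$. □

When derivatives exist, the local hypotheses can be checked through determinants. For a box, the determinants below are the principal minors. Their signs may depend on $L$ in any way.

**Corollary 4.4** *Let Assumption 4.1 hold, and let $F$ be defined on an open set $U\supseteq\Omega$. Each of the following conditions implies that $F$ is injective on $\Omega$.*

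*(a) $F$ is differentiable on $U$, not necessarily continuously, and $\det F'(x)_L\ne0$ for all $x\in U$ and all nonzero $L\in\mathcal L$.*

*(b) $F$ is locally Lipschitz on $U$, and for each $x\in\Omega$ and each nonzero $L\in\mathcal L$, the numbers $\det V_L$, $V\in\partial_BF(x)$, are nonzero and of one sign.*

*In case (b), we also have $\|F(y)-F(x)\|\ge\sigma\|y-x\|$ on $\Omega$, where*

$$\sigma:=\inf\{\sigma_{\min}(V_L)\mid x\in\Omega,\ V\in\partial_BF(x),\ \{0\}\ne L\in\mathcal L\}. \tag{13}$$

**Proof.** Wherever $F$ is differentiable, the Jacobian of $F^L$ is block triangular with determinant $\det F'(x)_L$.

(a) An everywhere differentiable map from an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ with everywhere nonsingular Jacobian is a local homeomorphism; see Saint Raymond [15]. Hence Theorem 4.3 (a) applies.

(b) We exchange one coordinate at a time, an idea used for piecewise linear maps by Fujisawa and Kuh [2]. Fix $z\in\Omega$ and a nonzero $L\in\mathcal L$. Since $\mathcal N$ spans, $\mathcal L$ contains a chain

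$$\{0\}=L_0\subset L_1\subset\dots\subset L_m=L,\qquad\dim L_j=j.$$

In suitable orthonormal coordinates, $G_j:=F^{L_j}=(F_1,\dots,F_j,x_{j+1},\dots,x_n)$. At points $x$ of differentiability close to $z$, the Jacobian $F'(x)$ is close to the compact set $\partial_BF(z)$. So each $\mu_j(x):=\det G_j'(x)$ has a fixed sign there, and $|\mu_j|$ is bounded and bounded away from zero.

We claim that each $G_j$ is a bi-Lipschitz map from a neighbourhood of $z$ onto an open cube. This is trivial for $j=0$. Suppose it holds for $j-1$, with a sufficiently small neighbourhood. The Lipschitz map $H:=G_j\circ G_{j-1}^{-1}$ changes only the $j$th coordinate. Almost everywhere,

$$\partial_jH_j=\det H'=(\mu_j/\mu_{j-1})\circ G_{j-1}^{-1}.$$

By Fubini's theorem and continuity, there is $c>0$ with $|H_j(y+te_j)-H_j(y)|\ge c|t|$ throughout the cube. Thus $H$ is bi-Lipschitz, and so is $G_j$. By invariance of domain, we can shrink the neighbourhood so that its image is a cube.

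In particular, $F^L=G_m$ is injective near $z$, and Theorem 4.3 (a) applies.

Finally, let $0<\sigma'<\sigma$. Almost everywhere on a small cube around $G_m(z)$, the derivative of $G_m^{-1}$ acts on $L$ as $(F'(x)_L)^{-1}$, whose norm is at most $1/\sigma'$. Integration along segments parallel to $L$, again with Fubini's theorem and continuity, gives (11) with $\sigma'$ near $z$. Now apply Theorem 4.3 (b) and let $\sigma'\uparrow\sigma$. □

Condition (b) places no restriction on the convex hull of $\partial_BF(x)$, so it need not survive averaging. For example, all pieces of

$$F(x)=\big(x_1+2\max\{0,\min\{x_1,x_2\}\},\ \ x_2+2\min\{0,\max\{x_1,x_2\}\}\big)$$

have positive principal minors. Yet $\partial_BF(0)$ contains $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose, and their mean is singular.

For smooth problems on a box, the global error bound gives an explicit region of convergence for Algorithm 2.1 of [9]. We use three facts from that paper.

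- The iterates are feasible, and $\|F(x^k)\|$ does not increase.
- Every accumulation point, and any point at which the method stops, is stationary for minimizing $\frac12\|F\|^2$ over the box [9, Theorem 3.2].
- If an accumulation point is a solution at which all principal submatrices of $F'$ are nonsingular, and $F'$ is locally Lipschitz, then the whole sequence converges Q-quadratically [9, Theorem 3.13].

**Corollary 4.5** *Let $\Omega=[l,u]$ with $l<u$, and let $F$ have a Jacobian with Lipschitz constant $\Lambda>0$ on an open set containing $\Omega$. Suppose that the number $\sigma$ in (13) is positive and that (1) has a solution $x^*$. If $x^0\in\Omega$ and*

$$\|F(x^0)\|<2\sigma^2/\Lambda,$$

*then Algorithm 2.1 of [9] stops at $x^*$ or converges to $x^*$ Q-quadratically.*

**Proof.** Corollary 4.4 gives (12). At a stationary point $x$, Taylor's formula and (12) yield

$$0\le\langle F(x),F'(x)(x^*-x)\rangle\le-\|F(x)\|^2+\frac{\Lambda}{2\sigma^2}\|F(x)\|^3.$$

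So either $x=x^*$ or $\|F(x)\|\ge2\sigma^2/\Lambda$. The iterates are bounded by (12), and their residuals are at most $\|F(x^0)\|$. The three facts above now give the assertion. □

Two examples show the limits of Theorem 4.3. The first shows that no subsystem can be left out, even when all the other principal minors are positive.

**Example 4.6** Fix a nonempty $I\subseteq\{1,\dots,n\}$ and put $m:=|I|$. Let $x_i\in[-1,1]$ for $i\in I$ and $x_k\in[0,1]$ for $k\notin I$. With $s:=\frac1m\sum_{i\in I}x_i$ and $t:=\sum_{k\notin I}x_k$, define

$$F_i:=2m(x_i-s)+s(1-s^2+t)\quad(i\in I),\qquad F_k:=x_k+2(1-s^2)\quad(k\notin I).$$

Both points with $x_I=\pm(1,\dots,1)$ and all other coordinates zero are zeros of $F$.

Consider the principal minor indexed by $J\cup K$, where $J\subseteq I$ and $K\cap I=\emptyset$. It equals $1$ if $J=\emptyset$. Otherwise, eliminating the identity block indexed by $K$ gives the value

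$$(2m)^{|J|-1}\Big(2(m-|J|)+\frac{|J|}{m}\,q\Big),\qquad q:=1+t+(4|K|-3)s^2\ge-2.$$

This is positive if $J\ne I$ or $K\ne\emptyset$. Hence $F^I$ is the only map whose local injectivity fails.

The regularity assumption of [9] involves only those index sets which contain all variables that are not at a bound. If the corresponding minors are positive at every point of a compact box, then $F$ is injective [12]. Without signs, this weaker hypothesis does not suffice.

**Example 4.7** On $[1,3]^2$, put $s:=x_1+x_2$, $t:=x_1-x_2$ and

$$f:=s^3/9-18t^2,\qquad q:=t(s-t^2),\qquad F:=(f-q,\ f+q).$$

The determinant of $F'$ is a nonzero constant multiple of $s^3/3+(36-s^2)t^2>0$. On the horizontal edges,

$$\partial_1F_1=\begin{cases}(10t^2-110t-2)/3<0&\text{for }x_2=1,\ t\in[0,2],\\6-34t+10t^2/3>0&\text{for }x_2=3,\ t\in[-2,0].\end{cases}$$

Since $F_2(x_1,x_2)=F_1(x_2,x_1)$, the derivative $\partial_2F_2$ is nonzero on both vertical edges. So the submatrices required in [9] are nonsingular at every point of the box. Nevertheless, $F(3,1)=F(1,3)$.

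## 5 Concluding Remarks

For continuous systems on boxes, polyhedra and open convex sets, injectivity of the whole family of subsystems is a local property. The same is true of a common lower Lipschitz bound. Derivatives serve only to verify the local hypotheses.

The results concern uniqueness and stability. They do not assert that (1) is solvable, and Corollary 4.5 does not exclude stationary points with large residual. Two questions are left open. The first is whether, on an open box, proper principal minors may be allowed to vanish as long as they do not change sign. The second is which lengths of null chords must occur in Theorem 3.4; for $n=1$, this was determined by Lévy [11] and Hopf [7].

## References

[1] A. Dold: *The fixed point transfer of fibre-preserving maps.* Mathematische Zeitschrift 148, 1976, pp. 215–244.

[2] T. Fujisawa and E.S. Kuh: *Piecewise-linear theory of nonlinear networks.* SIAM Journal on Applied Mathematics 22, 1972, pp. 307–328.

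[3] D. Gale and H. Nikaido: *The Jacobian matrix and global univalence of mappings.* Mathematische Annalen 159, 1965, pp. 81–93.

[4] C.B. Garcia and W.I. Zangwill: *On univalence and P-matrices.* Linear Algebra and its Applications 24, 1979, pp. 239–250.

[5] M.S. Gowda and G. Ravindran: *Algebraic univalence theorems for nonsmooth functions.* Journal of Mathematical Analysis and Applications 252, 2000, pp. 917–935.

[6] A. Hatcher: *Algebraic Topology.* Cambridge University Press, Cambridge, 2002.

[7] H. Hopf: *Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege.* Commentarii Mathematici Helvetici 9, 1937, pp. 303–319.

[8] K. Inada: *The production coefficient matrix and the Stolper–Samuelson condition.* Econometrica 39, 1971, pp. 219–239.

[9] C. Kanzow: *An active set-type Newton method for constrained nonlinear systems.* Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 147, University of Hamburg, September 1999.

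[10] M. Kojima and R. Saigal: *A study of $PC^1$ homeomorphisms on subdivided polyhedrons.* SIAM Journal on Mathematical Analysis 10, 1979, pp. 1299–1312.

[11] P. Lévy: *Sur une généralisation du théorème de Rolle.* Comptes Rendus de l'Académie des Sciences, Paris 198, 1934, pp. 424–425.

[12] A. Mas-Colell: *Homeomorphisms of compact, convex sets and the Jacobian matrix.* SIAM Journal on Mathematical Analysis 10, 1979, pp. 1105–1109.

[13] C. Olech, T. Parthasarathy and G. Ravindran: *A class of globally univalent differentiable mappings.* Archivum Mathematicum 26, 1990, pp. 165–172.

[14] T. Parthasarathy: *On Global Univalence Theorems.* Lecture Notes in Mathematics 977, Springer, Berlin, 1983.

[15] J. Saint Raymond: *Local inversion for differentiable functions and the Darboux property.* Mathematika 49, 2002, pp. 141–158.
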